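# Dimension-Free Large-Update Bounds for a Semidefinite Formulation of Second-Order Conic Optimization, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky solve second-order conic optimization (SOCO) problems with $N$ cones in $\mathcal O(\sqrt N\log N\log\frac N\varepsilon)$ large-update iterations, whatever the dimension $d$ of the cones. They regard this as an advantage over reformulation as semidefinite optimization (SDO). We examine how far that advantage goes. The cone has a semidefinite representation of order at most $d$ on which their SDO algorithm, started on the central path and with a suitable kernel and step size, needs $\mathcal O(\sqrt{N\log 2N}\log\frac1\varepsilon)$ iterations. For the usual arrow matrix, following the path in a fixed two-sided wide neighborhood can require $\Omega(\sqrt{Nd}\log\frac1\varepsilon)$ straight steps, for $N\ge2$ and $\varepsilon\to0$. In the same regime, the best representation with blocks of order at most $w$ requires $\Theta(\sqrt{N(1+d/w)}\log\frac1\varepsilon)$ steps, provided that its auxiliary variables are kept approximately centered. An example with $w=2$ shows that this proviso cannot be removed.

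**Keywords:** Second-order Conic Optimization, Semidefinite Lift, Interior Point Method, Self-Regularity, Lower Bound.

**AMS Subject Classification:** 90C22, 90C51

## 1 Introduction

For $d\ge3$, the second-order cone in $\Re^d$ is
$$K=\{x\in\Re^d:\ x_1\ge\|x_{2:d}\|\}.$$
We consider the problem
$$\text{(SOCO)}\qquad \min\{c^Tx:\ Ax=b,\ x=(x^1,\dots,x^N)\in K^N\},$$
whose dual slack vectors are the points $s\in K^N\cap(c+\operatorname{range}A^T)$. Smaller cones can be padded to the common dimension $d$. We assume the interior point condition (IPC): both problems are strictly feasible.

A vector $x$ lies in $K$ exactly when the arrow matrix
$$\operatorname{mat}(x)=\begin{pmatrix}x_1&x_{2:d}^T\\ x_{2:d}&x_1I\end{pmatrix}$$
is positive semidefinite. Hence (SOCO) is an SDO problem of order $Nd$. Peng, Roos and Terlaky [17] extended their self-regular interior point methods (IPMs) [16] to SOCO and obtained iteration bounds in terms of $N$ alone. Like Nesterov and Nemirovskii [13], they recommend the direct approach because the bounds for the SDO formulation have $Nd$ in place of $N$. This compares two upper bounds for one formulation. It leaves open whether the loss really occurs, and whether another formulation avoids it.

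The correspondence between solutions of SOCO and of its arrow formulation is studied in [18, 19]. Chua and Tunçel [6] compare the central paths of a problem and of its representations. General lifts are treated in [9], and the size of representations of the ball in [10, 12]. A lift of $K$ of order $r$ needs $r(r+1)/2\ge d$, so the standard bound $\mathcal O(\sqrt{Nr}\log\frac1\varepsilon)$ always loses a factor of order at least $d^{1/4}$. Clifford matrices reproduce the Jordan algebra of $K$ and lose nothing, but their order is exponential in $d$; see [14]. We know of no earlier dimension-free bound for a formulation of polynomial size. Lower bounds for IPMs have mostly concerned linear optimization [1, 2, 7, 20]. We count segments in a neighborhood as in [1, 2], and we steer the path by repeating a constraint as in [7].

Our first result is that the best bound of [17] holds for an SDO formulation no larger than the arrow formulation (Theorem 3.4). We use the direction and one of the kernels of [16], start at a center, and choose our own step size. The formulation comes from a random subspace of matrices.

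Our second result is a lower bound for every lift, for $N\ge2$ and $\varepsilon\to0$ (Theorem 4.5). It applies to all polygonal lines in a two-sided wide neighborhood along which the auxiliary variables stay approximately centered. It is sharp up to a constant for every bound on the block size. For the arrow matrix and for our formulations the centering condition is automatic. In particular the arrow matrix really loses a factor of order $\sqrt d$. For general lifts the condition is necessary (Theorem 4.8).

Section 2 introduces lifts and neighborhoods. Section 3 analyzes the algorithms. Section 4 contains the lower bound, the example, and some closing remarks.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $K_+$ for the interior of $K$. Throughout, $0<\varepsilon\le\frac12$ is the factor by which the duality gap is reduced.

## 2 Preliminary Results on Semidefinite Lifts

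Put $m=d-2$. We write points of $\Re^d$ as $(a,t,z)$, where $a=x_1+x_2$, $t=x_1-x_2$ and $z=x_{3:d}\in\Re^m$. Then $K$ is given by $a,t\ge0$ and $\det x:=at-\|z\|^2\ge0$. Each point of $K_+$ is a positive multiple of a unique point
$$x(z,y)=(1,\|z\|^2+y^2,z),\qquad y>0.$$
The linear form $(a',t',z')\mapsto t'-2z^Tz'+\|z\|^2a'$ is nonnegative on $K$. Consequently
$$x(z',y')\preceq_K C^2x(z,y)\quad\Longrightarrow\quad\|z'-z\|^2+y'^2\le C^2y^2.\tag{1}$$

### 2.1 Lifts and Neighborhoods

**Definition 2.1** *A lift of $K$ of order $r$ consists of a linear space $\mathcal L$ of symmetric $r\times r$ matrices, containing a positive definite matrix, and a linear map $\pi:\mathcal L\to\Re^d$. We require that $\pi\{X\in\mathcal L:X\succeq0\}=K$ and that $\pi X\ne0$ for nonzero $X\succeq0$. The lift has width at most $w$ if, up to a permutation, its matrices share a block diagonal pattern with blocks of order at most $w$.*

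The number of blocks is unrestricted. Without the condition on $\ker\pi$, the lifted dual problem would have no interior point.

The *lifted problem* is obtained by substituting $x^j=\pi X^j$ with $X^j\in\mathcal L$ and $X^j\succeq0$. It is an SDO problem in $X=\operatorname{diag}(X^1,\dots,X^N)$, of order $n=Nr$. A matrix $S\succeq0$ with the same block pattern is dual feasible if, for some dual slack vector $s$ of (SOCO),
$$\mathbf{Tr}(S^jZ)=(s^j)^T\pi Z\qquad\text{for all }Z\in\mathcal L\text{ and all }j.\tag{2}$$
The IPC is inherited. Indeed, $\pi$ maps the positive definite matrices of $\mathcal L$ onto $K_+$, and by separation (2) has a positive definite solution whenever $s^j\in K_+$.

For $x\in K_+$ the set $\{X\in\mathcal L:X\succeq0,\ \pi X=x\}$ is compact. Let $\hat X(x)$ be its unique point of largest determinant. Thus $\hat X(x)$ is the result of centering the auxiliary variables with $x$ fixed.

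For a strictly feasible pair put $\bar\mu=\mathbf{Tr}(XS)/n$. This quantity is affine along feasible segments. For $\Gamma\ge1$ define
$$\mathcal W(\Gamma)=\{(X,S):\ \text{all eigenvalues of }XS\text{ lie in }[\bar\mu/\Gamma,\Gamma\bar\mu]\},$$
$$\mathcal W_c(\Gamma)=\{(X,S)\in\mathcal W(\Gamma):\ \Gamma^{-1}\hat X(\pi X^j)\preceq X^j\preceq\Gamma\hat X(\pi X^j)\text{ for all }j\}.$$
The two sets coincide if $\pi$ is injective, as it is for the arrow matrix.

For every lift, $\mathcal W_c$ contains the usual narrow neighborhoods. To see this, suppose that the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $XS/\bar\mu$ is at most $\tau$. Centering $X$ keeps $\mathbf{Tr}(XS)$ and does not lower $\det X$, so it preserves this bound. Hence $X$ and its centered version are both comparable to $\bar\mu S^{-1}$, with a factor depending only on $\tau$.

For a neighborhood $\mathcal N$, let $\ell(\mathcal N,\varepsilon)$ be the least number of segments in a polygonal line inside $\mathcal N$ that leads from $\bar\mu=1$ to $\bar\mu\le\varepsilon$. This bounds from below the iteration count of any method whose steps stay in $\mathcal N$, whatever its directions and step sizes.

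### 2.2 Lifts with Small Distortion

Let $\mathcal A$ be the algebra of $k\times k$ matrices with a fixed block diagonal pattern, possibly a single block. Let $B:\Re^m\to\mathcal A$ be linear with $\|B(z)\|_F^2=k\|z\|^2$. We call
$$\kappa=\max_{\|h\|=1}\|B(h)\|\ge1$$
the *distortion* of $B$. Define
$$\mathcal L_B=\left\{X=\begin{pmatrix}aI&B(z)\\B(z)^T&Y\end{pmatrix}:\ Y=Y^T\in\mathcal A\right\},\qquad\pi X=\Big(a,\frac{\mathbf{Tr}\,Y}k,z\Big).$$
Describing a squared norm by a Schur complement and a trace is a standard device; cf. [4]. What matters here is the choice of $B$.

**Lemma 2.2** *The space $\mathcal L_B$ is a lift of order $2k$, with $\det\hat X(x)=(\det x)^k$ and $\mathcal W(\Gamma)\subseteq\mathcal W_c(\Gamma^2)$.*

**Proof:** If $a=0$, then $X\succeq0$ means $z=0$ and $Y\succeq0$. If $a>0$, a unit triangular congruence depending only on $(a,z)$ takes $X$ to $\operatorname{diag}(aI,Y_0)$, where
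$$Y_0=Y-B(z)^TB(z)/a,\qquad \mathbf{Tr}\,Y_0=k\det(x)/a.$$
Hence $\mathcal L_B$ is a lift, and $\hat X(x)$ corresponds to $Y_0=(\det(x)/a)I$.

By (2), $S^j$ is orthogonal to $\ker\pi$, so its lower right block $S^j_{22}$ is a multiple of $I$. In $\mathcal W(\Gamma)$, the matrix $Y_0^{-1}=((X^j)^{-1})_{22}$ is within a factor $\Gamma$ of $S^j_{22}/\bar\mu$. Thus $Y_0$ has condition number at most $\Gamma^2$, which gives the inclusion. □

In particular, the centers of the lifted problem are obtained explicitly from those of (SOCO). The next lemma is a known form of Dvoretzky's theorem for the spectral norm; cf. [8]. We include a proof with the normalization that we need.

**Lemma 2.3** *For every $w\ge2$ there is a lift $\mathcal L_B$ of width at most $w$ with $\kappa^2\le24(1+d/w)$. There is also one of order at most $d$ with $\kappa<6$.*

**Proof:** Put $k_0=\lfloor w/2\rfloor\ge w/3$. If $k_0^2<m$, use $\lceil m/k_0^2\rceil$ blocks of order $k_0$ and any admissible $B$. Then $\kappa^2\le k\le2m/k_0$.

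Otherwise use one block of order $k=k_0$. Let $Z:\Re^m\to\Re^{k\times k}$ be a standard Gaussian linear map. The inequality $1-\alpha\beta\gamma\le3-\alpha-\beta-\gamma$ holds on $[-1,1]^3$. Hence the Sudakov–Fernique comparison, applied to $\xi^TZ(h)\zeta$ over three unit spheres, gives
$$\mathbf E\max_{\|h\|=1}\|Z(h)\|\le2\sqrt k+\sqrt m.$$
In the polar decomposition $Z=OP$, the isometry $O$ is independent of $P$, and $\mathbf EP=\lambda I$ for some $\lambda$. We have $\mathbf E\,\mathbf{Tr}P^2=mk^2$ and $\mathbf E\,\mathbf{Tr}P^4=mk^2(k^2+m+1)$. Hölder's inequality therefore yields $\lambda\ge k/\sqrt3$. By Jensen's inequality, $B=\sqrt k\,O$ satisfies
$$\mathbf E\kappa\le\sqrt3\,\big(2+\sqrt{m/k}\big).$$
This proves the first claim. For $w=d$ we have $k_0^2\ge m$ and $m/k_0\le2$, which gives the second. □

## 3 Primal-Dual Algorithms for the Lifted Problem

In this section the lift is $\mathcal L_B$. For a matrix $Z$ of any size we put $|Z|=\|Z\|_F/\sqrt k$. Thus the identity of order $n=2kN$ has $|I|^2=2N$.

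### 3.1 The Search Direction

Let $(X,S)$ be strictly feasible and $\mu>0$. The Nesterov–Todd (NT) scaling is the matrix $W\succ0$ with $WSW=X$. Write $W=UU^T$ with $U$ lower triangular, and put
$$V=\frac{U^{-1}XU^{-T}}{\sqrt\mu}=\frac{U^TSU}{\sqrt\mu},\qquad D_X=\frac{U^{-1}\Delta XU^{-T}}{\sqrt\mu},\qquad D_S=\frac{U^T\Delta SU}{\sqrt\mu}.$$
The feasible primal and dual directions form orthogonal complements. So for each symmetric $R$ with the given block pattern, there are unique feasible directions with
$$D_X+D_S=R.\tag{3}$$
We take $R$ to be a function of $V$, and then using $U$ in place of $W^{1/2}$ does not affect $(\Delta X,\Delta S)$.

Put $E=\frac12(D_X-D_S)$. Orthogonality gives $|D_X|^2+|D_S|^2=|R|^2$ and $|E|=\frac12|R|$. The usual analysis bounds $\|E\|$ by $\|E\|_F$. The following estimate avoids the resulting factor $\sqrt k$.

**Lemma 3.1** *If $V$ has condition number $\omega$, then $\|E\|\le\|R\|+3\omega^2\kappa|R|$.*

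**Proof:** Put $\sigma=|R|$. Fix one cone, drop its index, and write $D=D_X$. The blocks $X_{11}$, $\Delta X_{11}$, $S_{22}$ and $\Delta S_{22}$ are multiples of $I$. Since $U$ is lower triangular, $V_{11}$ is a multiple of $U_{11}^{-1}U_{11}^{-T}$ and $V_{22}$ is a multiple of $U_{22}^TU_{22}$. For the same reason,
$$D_{11}=\lambda V_{11},\qquad(D_S)_{22}=\lambda'V_{22},$$
with $\lambda=\Delta a/a$ and some scalar $\lambda'$. It follows that $U_{11}$ and $U_{22}$ have condition numbers at most $\sqrt\omega$, and that
$$\|\lambda V\|\le\omega|D_{11}|\le\omega\sigma,\qquad\|\lambda'V\|\le\omega\sigma.$$

The first block row of $\Delta X-\lambda X$ is $(0,B(h))$, where $h=\Delta z-\lambda z$. Hence
$$F:=D_{12}-\lambda V_{12}=U_{11}^{-1}B(h)U_{22}^{-T}/\sqrt\mu,$$
and so $\|F\|\le\omega\kappa|F|$. Since $V\succ0$, we have $\|V_{12}\|\le\frac12\|V\|$. Using $|D_{11}|^2+2|D_{12}|^2\le\sigma^2$, we obtain
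$$|F|\le|D_{12}|+\tfrac\omega2|D_{11}|\le\omega\sigma.$$
Thus $\|D_{12}\|\le\omega^2\kappa\sigma+\frac12\omega\sigma$.

The diagonal blocks of $D-\operatorname{diag}(0,R_{22})$ are $\lambda V_{11}$ and $-\lambda'V_{22}$, so this matrix has norm at most $3\omega^2\kappa\sigma$. Finally, $E=D-\frac12R$ and $\|\operatorname{diag}(0,R_{22})-\frac12R\|\le\|R\|$. □

Let $V_+$ be the scaled matrix after a step of size $\alpha$, with $\mu$ unchanged. Put
$$M=V+\tfrac\alpha2R,\qquad\Sigma(\alpha)=M^2-\alpha^2E^2.$$
The majorization in the next lemma is a classical one of Ky Fan.

**Lemma 3.2** *If $\Sigma\succ0$ on $[0,\alpha]$, then the step is strictly feasible, and the eigenvalues of $V_+^2$ are majorized by those of $\Sigma(\alpha)$.*

**Proof:** The product $(V+\alpha D_X)(V+\alpha D_S)=(M+\alpha E)(M-\alpha E)$ has symmetric part $\Sigma(\alpha)$. It is therefore nonsingular throughout the step, and both factors remain positive definite. Its eigenvalues are those of $V_+^2$. After an orthogonal triangularization they form the diagonal of a matrix orthogonally similar to $\Sigma(\alpha)$. The diagonal of a symmetric matrix is majorized by its eigenvalues. □

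### 3.2 The Algorithm

For $q\ge1$ we use the self-regular kernel $\psi=\Upsilon_{1,q}$ of [16, 17], given by
$$\psi(1)=0,\qquad\psi'(t)=t-1+\frac{1-t^{-q}}q,\qquad\psi''(t)=1+t^{-q-1}.$$
Put
$$\Psi=\frac{\mathbf{Tr}\,\psi(V)}k,\qquad\sigma=|\psi'(V)|,\qquad\bar v=\frac{|V|}{\sqrt{2N}}.$$
Then $\bar\mu=\bar v^2\mu$. Since $\psi''\ge1$, we have $(t-1)^2\le2\psi(t)\le\psi'(t)^2$, and hence
$$\sigma^2\ge2\Psi,\qquad\bar v\le1+\sqrt{\Psi/N}.\tag{4}$$

Fix $\theta\in(0,1)$ and put
$$\vartheta=(1-\theta)^{-1/2},\quad C_0=32\vartheta^2,\quad C_1=128\vartheta^3,\quad\rho=(2\kappa\sqrt{qN})^{-1/q}.$$
Our step size is
$$\alpha=\frac1{128C_1^4}\min\left\{\rho^{q+1},\ \frac{\rho^{5-q}}{q\kappa^2\sigma^2}\right\}.\tag{5}$$

**Large-Update Algorithm for the Lifted Problem**

```
Input: ε, θ, q, and the center (X,S) for μ = 1.
while 4μ > ε do
    μ := (1 − θ)μ;
    while Ψ ≥ N do
        solve (3) with R = −ψ'(V);
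        (X,S) := (X,S) + α(ΔX,ΔS), with α from (5);
    end
end
```

The test $\Psi\ge N$ means $\mathbf{Tr}\,\psi(V)\ge n/2$, a standard large-update threshold. By (4), the output satisfies $\bar\mu\le\varepsilon$.

### 3.3 Complexity of the Algorithm

A bound on $\Psi$ controls the extreme eigenvalues of $V$ only up to powers of $k$. We therefore control them separately.

**Lemma 3.3** *Throughout the algorithm, including the interior of each step,*
$$\Psi\le9\vartheta^2N,\qquad\bar v\ge1,\qquad\rho I\preceq V\preceq C_0\bar vI.\tag{6}$$
*Each step is strictly feasible and decreases $\Psi$ by at least $\alpha\sigma^2/4$.*

**Proof:** The relations hold initially. Together with (4), they imply $\bar v\le4\vartheta$ and $V\preceq C_1I$.

An update of $\mu$ multiplies $V$ by $\vartheta$, which preserves the last two relations. Before the update, $\Psi\le N$ and $|V|^2\le8N$. Moreover $\psi(\vartheta t)\le\psi(t)+\vartheta^2t^2$, because $\psi$ decreases on $(0,1]$ and $\psi''\le2$ on $[1,\infty)$. So the first relation is preserved too.

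Now consider a step. The estimates below also hold for every smaller $\alpha$. Put $P=-\psi'(\rho)$. As $\rho^{-q}\ge2$, we have
$$\frac{\rho^{-q}}{2q}\le P\le\rho^{-q},\qquad\psi''\le2\rho^{-q-1}\ \text{ on }[\rho,\infty).$$
Thus $f(t)=t-\frac\alpha2\psi'(t)$ increases on $[\rho,\infty)$, and $M=f(V)\succeq(\rho+\frac\alpha2P)I$.

*The smallest eigenvalue.* We have $\|R\|\le P+C_1$, $\omega\le C_1/\rho$ and $\kappa\sigma\ge1$. Lemma 3.1 gives $\|E\|\le P+4C_1^2\rho^{-2}\kappa\sigma$. By (5),
$$\alpha\|E\|^2\le2\alpha P^2+32\alpha C_1^4\rho^{-4}\kappa^2\sigma^2\le\frac{\rho P}2+\frac{\rho^{1-q}}{4q}\le\rho P.$$
Hence $\Sigma\succeq\rho^2I$. By Lemma 3.2, the step is strictly feasible and $V_+\succeq\rho I$.

*The proximity.* Let $\chi(t)=\psi(\sqrt t)$. Since $\chi'(t^2)=\psi'(t)/(2t)$ increases, $\chi$ is convex and $\chi'(\Sigma)\succeq-\frac P{2\rho}I$. Majorization and the gradient inequality for $\mathbf{Tr}\,\chi$ give
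$$\mathbf{Tr}\,\psi(V_+)\le\mathbf{Tr}\,\chi(\Sigma)\le\mathbf{Tr}\,\psi(M)-\alpha^2\mathbf{Tr}(\chi'(\Sigma)E^2).$$
Apply Taylor's formula to each eigenvalue of $M$, and use $|E|=\sigma/2$. This yields
$$\Psi_+\le\Psi-\tfrac12\alpha\sigma^2+\tfrac38\alpha^2\rho^{-q-1}\sigma^2\le\Psi-\tfrac14\alpha\sigma^2.$$

*The largest eigenvalue.* The arithmetic-geometric mean inequality gives $-t\psi'(t)\ge1-t^2$. Since $\mathbf{Tr}\,\Sigma=\mathbf{Tr}(V^2+\alpha VR)$, we obtain $\bar v_+^2\ge(1-\alpha)\bar v^2+\alpha$. Thus $\bar v_+\ge1$. As $\bar v^2\le C_0/2$, we also have
$$\bar v_+^2\ge\bar v^2(1-\alpha+2\alpha/C_0).$$
On the other hand, $\psi'(t)\ge t-1$ for $t\ge1$, so
$$\|V_+\|^2\le f(C_0\bar v)^2\le C_0^2\bar v^2\Big(1-\alpha+\frac\alpha{C_0}+\frac{\alpha^2}4\Big)\le C_0^2\bar v_+^2.$$
The last inequality uses $\alpha\le4/C_0$. □

**Theorem 3.4** *For fixed $\theta$, the algorithm of Section 3.2 takes*
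$$\mathcal O\Big(\sqrt q\,(\kappa^2N)^{\frac{q+5}{2q}}\log\frac1\varepsilon\Big)$$
*steps. For $q=1+\log(\kappa^2N)$ its steps lie in $\mathcal W(16C_1^2)$, and their number is $\mathcal O(\kappa\sqrt{qN}\log\frac1\varepsilon)$. For the lift of order at most $d$ in Lemma 2.3, this is*
$$\mathcal O\Big(\sqrt{N\log2N}\,\log\frac1\varepsilon\Big).$$
*The implied constants depend only on $\theta$.*

**Proof:** During inner iterations $\sigma^2\ge2N$. By (5) and Lemma 3.3, each update is followed by
$$\mathcal O\big(\rho^{-q-1}+q\kappa^2N\rho^{q-5}\big)=\mathcal O\big(\kappa\sqrt{qN}\,\rho^{-5}\big)$$
steps. There are $\mathcal O(\log\frac1\varepsilon)$ updates, and $\rho^{-1}\le2(\kappa^2N)^{1/(2q)}$. For the logarithmic choice of $q$ we get $\rho\ge\frac14$, so $V$ has condition number at most $4C_1$. □

A small-update method removes the factor $\sqrt q$. Its analysis combines a maximum norm with a scaled Euclidean norm, an idea used by Lee and Sidford [11].

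**Proposition 3.5** *Start at the center for $\mu=1$. Alternate updates with $\theta=1/(600\kappa\sqrt N)$ and full NT steps with $R=V^{-1}-V$. Then all steps lie in $\mathcal W(2)$, and $\mathcal O(\kappa\sqrt N\log\frac1\varepsilon)$ of them suffice.*

**Proof:** Let $\delta$ be the value of the norm $Z\mapsto\max\{\|Z\|,\kappa|Z|\}$ at $V^2-I$. If $\delta\le\frac1{400}$ before an update, then afterwards
$$\delta\le\frac{\frac1{400}+\theta\kappa\sqrt{2N}}{1-\theta}\le\frac1{200}.$$
Now $\|R\|$ and $\kappa|R|$ are at most $1.01\delta$, and Lemma 3.1 gives $\|E\|\le4.2\delta$. In the identity
$$\Sigma(\alpha)-I=(1-\alpha)(V^2-I)+\alpha^2\big(\tfrac14R^2-E^2\big),$$
the last bracket therefore has norm at most $18\delta^2$. Our norm is a symmetric convex function of the eigenvalues. So Lemma 3.2 gives
$$\delta_+\le(1-\alpha)\delta+18\alpha^2\delta^2,\qquad 0\le\alpha\le1.$$
This is at most $\frac1{200}$ along the step and at most $\frac1{400}$ at its end. □

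## 4 Lower Bounds for Arbitrary Lifts

We now fix any lift of order $r$ and width at most $w$. It need not have any symmetry. We show that after rescaling near a suitable boundary point, it nevertheless behaves much like some $\mathcal L_B$.

### 4.1 A Lift near the Boundary of the Cone

**Lemma 4.1** *A bounded continuous semialgebraic map on $\Re^m\times(0,\infty)$ has a limit at some point $(z_0,0)$.*

**Proof:** The graph has dimension $m+1$, so its closure minus the graph has dimension at most $m$ [5, Section 2.8]. The fiber of this set over $(z_0,0)$ is the set of cluster values there. It is nonempty and connected, being a decreasing intersection of compact connected sets. Not all fibers can have positive dimension. Hence one of them is a single point. □

The map $\hat X$ is semialgebraic, and it is smooth by the implicit function theorem. Optimality of $\hat X(x)$ means that there is a linear form $\Phi_x$ with
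$$\mathbf{Tr}(\hat X(x)^{-1}Z)=\Phi_x(\pi Z)\qquad(Z\in\mathcal L).\tag{7}$$
This form is the derivative of $\log\det\hat X$ at $x$. It is nonnegative on $K$, and $\Phi_x(x)=r$.

For $p=(z,y)$, let $L(p)$ be the lower triangular Cholesky factor of $\hat X(x(p))$. Put
$$\nu(p)=\Phi_{x(p)}(0,y^2,0).$$

**Lemma 4.2** *There are a point $p_0=(z_0,0)$, a number $\nu\in[1,r]$, a matrix $H$ and a linear matrix function $G$ on $\Re^m$ with the following properties.*

*(i) As $p=(z,y)\to p_0$, we have $\nu(p)\to\nu$ and, locally uniformly in $(\zeta,\eta)\in\Re^m\times(0,\infty)$,*
$$L(p)^{-1}L(z+y\zeta,y\eta)\to(I+G(\zeta))\,\eta^H.$$

*(ii) $G(\zeta)^2=0$ and $\eta^HG(\zeta)=\eta\,G(\zeta)\eta^H$.*

*(iii) Some unit vector $h$ satisfies $\|G(h)\|^2\ge2m\nu/(rw)$.*

**Proof:** The point $x(p)-(0,y^2,0)$ lies on the boundary of $K$, so $\nu(p)\le r$. Choose $Z\succeq0$ in $\mathcal L$ with $\pi Z=(0,y^2,0)$. Then $\hat X-Z$ is not positive definite, so $\nu(p)=\mathbf{Tr}(\hat X^{-1}Z)\ge1$. Further, by (7) and linearity,
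$$\sum_\pm\|L(p)^{-1}L(z\pm y\zeta,y)\|_F^2=\sum_\pm\Phi_{x(p)}\big(x(z\pm y\zeta,y)\big)=2r+2\nu(p)\|\zeta\|^2.\tag{8}$$

Let $\dot X$ be the derivative of $\hat X$ in a direction $v\in\Re^d$. Differentiating (7) for $Z\in\ker\pi$ shows that $\dot X$ minimizes $\|L^{-1}ZL^{-T}\|_F$ subject to $Z\in\mathcal L$ and $\pi Z=v$. If $v\in K$, comparison with a positive semidefinite $Z$ gives
$$\|L^{-1}\dot XL^{-T}\|_F\le\Phi_x(v).$$
Now $y\partial_yx=(0,2y^2,0)$, and $y\partial_{z_i}x$ is half the difference of the points $x(z\pm ye_i,y)\in K$. By (8), the norm above is at most $2r$ in each of these directions. Hence the lower triangular matrices
$$H(p)=yL^{-1}\partial_yL,\qquad G_i(p)=yL^{-1}\partial_{z_i}L$$
have bounded symmetric parts, and so are bounded.

By Lemma 4.1, the functions $\nu(p)$, $H(p)$ and $G_i(p)$ have limits $\nu$, $H$ and $G_i$ at a common point $p_0$. Put $G(\zeta)=\sum\zeta_iG_i$. Integrate the linear differential equations for $L$ from $p$ to $(z+y\zeta,y\eta)$, first in $z$ and then in $y$, and also in the opposite order. Continuous dependence on the coefficients shows that the limit in (i) exists locally uniformly and equals
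$$e^{G(\zeta)}\eta^H=\eta^He^{G(\zeta)/\eta}.$$

In the limit, (8) becomes
$$\|e^{G(\zeta)}\|_F^2+\|e^{-G(\zeta)}\|_F^2=2r+2\nu\|\zeta\|^2.$$
A nonzero diagonal entry of the triangular matrix $G(\zeta)$ would cause exponential growth along the ray through $\zeta$. So $G(\zeta)$ is nilpotent. Comparing degrees and coefficients now gives $G(\zeta)^2=0$ and $\|G(\zeta)\|_F^2=\nu\|\zeta\|^2$. This proves (i) and (ii).

The matrices $G_i$ share at most $rw/2$ nonzero positions, and $\sum_i\|G_i\|_F^2=m\nu$. At some position, the vector of their entries has squared length at least $2m\nu/(rw)$. Take $h$ in the direction of this vector. □

The factor $\eta^H$ might partly cancel $I+G(\zeta)$. The next lemma shows that this can happen along only one slope. Its proof adapts the doubling argument of Hyers for approximately additive functions.

Fix $h$ with $G=G(h)\ne0$, and put $T(\xi,\eta)=(I+\xi G)\eta^H$. By (ii), $T$ is a representation of the group with product
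$$(\xi,\eta)(\xi',\eta')=(\xi+\eta\xi',\eta\eta').$$
For $C\ge1$, let $\mathcal B$ be the connected component of $(0,1)$ in the compact set
$$\{(\xi,\eta):\ C^{-1}\le\eta\le C,\ \|T(\xi,\eta)^{\pm1}\|\le C\}.$$

**Lemma 4.3** *There is a $\lambda\in\Re$ such that $|\xi+\lambda(\eta-1)|\le2C^5/\|G\|$ on $\mathcal B$.*

**Proof:** The set $\mathcal B$ is invariant under inversion, so its second coordinates fill an interval $[1/\eta_*,\eta_*]$. If $\eta_*=1$, take $\lambda=0$. Otherwise choose $\gamma_*=(\xi_*,\eta_*)\in\mathcal B$, and choose $\lambda$ so that $f(\xi,\eta)=\xi+\lambda(\eta-1)$ vanishes at $\gamma_*$. For $\gamma=(\xi,\eta)$ we have
$$f(\gamma\gamma')=f(\gamma)+\eta f(\gamma').$$

Let $\gamma=(\xi,\eta)$ maximize $|f|$ on $\mathcal B$. For some $i\in\{-1,0,1\}$, the second coordinate of $\gamma_1=\gamma^2\gamma_*^i$ lies in $[1/\eta_*,\eta_*]$. Choose $\gamma_2\in\mathcal B$ with the same second coordinate. Then $f(\gamma_1)=(1+\eta)f(\gamma)$, and
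$$T(\gamma_1)T(\gamma_2)^{-1}=I+\big(f(\gamma_1)-f(\gamma_2)\big)G$$
has norm at most $C^4$. Therefore
$$\eta|f(\gamma)|\le|f(\gamma_1)-f(\gamma_2)|\le2C^4/\|G\|.$$
Since $\eta\ge1/C$, the lemma follows. □

### 4.2 The Number of Steps

The map $x(z,y)\mapsto x(z-z_0,y)$ extends to a linear automorphism of $K$. Composing $\pi$ with it amounts to a change of variables in (SOCO), so we may assume $p_0=0$.

For $N\ge2$ and a unit vector $h$, consider the following problem in two free parameters $t,u$:
$$(\mathrm P_h)\qquad\min\{t:\ x^1=(1,t,uh)\in K,\quad x^2=\dots=x^N=(u,u,0)\in K\}.$$
It satisfies the IPC. A primal interior point is given by $(t,u)=(2,1)$. A dual one is given by the form $2a+t-2h^Tz$ on the first cone and $(a+t)/(N-1)$ on the others.

For a strictly feasible pair of the lifted problem, write $y=\sqrt{t-u^2}$, $p=(uh,y)$ and $\mu=\bar\mu$.

**Lemma 4.4** *In $\mathcal W_c(\Gamma)$ we have*
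$$u^2+y^2\le n\mu,\qquad u\ge\frac{\sqrt{n\mu}}{4\Gamma},\qquad y^2\le\Gamma^2\nu(p)\mu.\tag{9}$$
*Any two points of a segment contained in $\mathcal W_c(\Gamma)$ satisfy $\|L(p)^{-1}L(p')\|\le C:=128\Gamma^4$.*

**Proof:** Fix the dual slack. As functions of $(t,u)$, the contributions to the duality gap have the form
$$(s^1)^Tx^1=t-2\beta_1u+\beta_0,\qquad\sum_{j\ge2}(s^j)^Tx^j=2\beta_1u.$$
The first is nonnegative at $(t,u)=(\beta_1^2,\beta_1)$, so $\beta_0\ge\beta_1^2$. At the current point $t+\beta_0=n\mu$, whence $t\le n\mu$ and $\beta_1\le\sqrt{n\mu}$. Also
$$2\beta_1u\ge(N-1)r\mu/\Gamma\ge n\mu/(2\Gamma).$$
This proves the first two inequalities. For the third, take $Z\succeq0$ in $\mathcal L$ with $\pi Z=(0,y^2,0)$. Since $S^1\preceq\Gamma^2\mu\hat X^{-1}$, we get $y^2=\mathbf{Tr}(S^1Z)\le\Gamma^2\mu\nu(p)$.

Take two points of a segment with $\mu'<\mu$. At the intermediate point with duality measure $\sqrt{\mu\mu'}$, the first bound in (9) shows that the affine function $u$ is at most $2\sqrt{n\mu'}$. The second bound then gives $\mu/\mu'\le(8\Gamma)^4$.

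Finally, let $(X,S)$ and $(X',S')$ be any two points of the segment, with midpoint $(X'',S'')$. Then
$$X'\preceq2X''\preceq2\Gamma\mu''(S'')^{-1}\preceq4\Gamma\mu''S^{-1}\preceq4\Gamma^2(8\Gamma)^4X.$$
Passing to the centered matrices costs a factor $\Gamma^2$, so $\hat X(x(p'))\preceq C^2\hat X(x(p))$. □

**Theorem 4.5** *For each $\Gamma\ge1$ there is a $c(\Gamma)>0$ with the following property. For all $d\ge3$ and $N\ge2$, and every lift of width at most $w$, some SOCO problem satisfying the IPC has*
$$\liminf_{\varepsilon\to0}\frac{\ell(\mathcal W_c(\Gamma),\varepsilon)}{\log(1/\varepsilon)}\ge c(\Gamma)\sqrt{N\Big(1+\frac dw\Big)}.$$
*For the arrow matrix and for the lifts $\mathcal L_B$, the statement holds in all of $\mathcal W(\Gamma)$, with right-hand sides $c(\Gamma)\sqrt{Nd}$ and $c(\Gamma)\kappa\sqrt N$, respectively.*

**Proof:** Let the unit vector $h$ maximize $\|G(h)\|$. Put $G=G(h)$ and $g_0=\max\{1,\|G\|\}$. If $\|G\|\le1$, put $\lambda=0$. Otherwise take $\lambda$ from Lemma 4.3, with $C$ from Lemma 4.4. Replacing $h$ by $-h$ reflects $\mathcal B$, so we may assume $\lambda\ge0$. We use $(\mathrm P_h)$ and the potential $\varphi=u+\lambda y$.

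We claim that for some $\mu_0\in(0,1)$, the ends of every segment in $\mathcal W_c(\Gamma)\cap\{\mu\le\mu_0\}$ satisfy
$$|\varphi'-\varphi|\le3C^5y/g_0.\tag{10}$$
Map each point of the segment, with coordinates $(u'',y'')$, to $((u''-u)/y,\ y''/y)$. By Lemma 4.4 and (1), the image is a connected compact subset of $[-C,C]\times[1/C,C]$ containing $(0,1)$. This already proves (10) if $\|G\|\le1$.

If $\|G\|>1$, suppose that (10) fails on a sequence of segments with $\mu\to0$. By (9), $p\to0$. A subsequence of the images converges in the Hausdorff metric to a connected set containing $(0,1)$. By Lemmas 4.2(i) and 4.4, this set lies in $\mathcal B$. But it contains a point with $|\xi+\lambda(\eta-1)|\ge3C^5/\|G\|$, contrary to Lemma 4.3. This proves the claim.

Decrease $\mu_0$ so that $\nu(p)\le2\nu$ whenever $\mu\le\mu_0$. Then (9) gives $y/\varphi\le y/u\le6\Gamma^2\sqrt{\nu/n}$. Applying (10) from either end of a segment, we obtain
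$$\Big|\log\frac{\varphi'}\varphi\Big|\le\frac{18C^5\Gamma^2}\Lambda,\qquad\Lambda:=g_0\sqrt{\frac{Nr}\nu}.$$
On the other hand,
$$\frac{\sqrt{n\mu}}{4\Gamma}\le\varphi\le(1+\lambda)\sqrt{n\mu}.$$
After the last passage of a polygonal line through the level $\mu_0$, the value of $\log\varphi$ must thus fall by at least $\frac12\log\frac1\varepsilon$ minus a constant independent of $\varepsilon$. Hence the lower limit is at least $\Lambda/(36C^5\Gamma^2)$.

By Lemma 4.2 and $m\ge d/3$,
$$\Lambda^2\ge N\max\{1,2m/w\}\ge\tfrac13N(1+d/w).$$

For the arrow matrix, $\mathcal W_c=\mathcal W$ and $\det\operatorname{mat}(x)=x_1^{d-2}\det x$. In the original coordinates this gives $\nu(p)=1+(d-2)y^2/(1+t)$. So $\nu=1$ and $\Lambda^2\ge Nd$.

For $\mathcal L_B$ we have
$$L(p)=\begin{pmatrix}I&0\\B(z)^T&yI\end{pmatrix},\qquad G(h)=\begin{pmatrix}0&0\\B(h)^T&0\end{pmatrix},\qquad\nu=k.$$
Thus $\Lambda=\kappa\sqrt{2N}$. Apply the bound with $\Gamma^2$ in place of $\Gamma$, and use Lemma 2.2. □

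Combining Theorem 4.5 with Lemmas 2.2 and 2.3 and Proposition 3.5 gives the exact order.

**Corollary 4.6** *Fix $\Gamma\ge4$, and let $N,w\ge2$. For the best lift of width at most $w$ and the worst SOCO problem, the number of segments needed in $\mathcal W_c(\Gamma)$ as $\varepsilon\to0$ is*
$$\Theta\Big(\sqrt{N(1+d/w)}\,\log\frac1\varepsilon\Big).$$
*In this neighborhood, a bound independent of $d$ is therefore possible exactly when blocks of order $\Omega(d)$ are allowed.*

### 4.3 The Role of the Auxiliary Variables

One might expect Theorem 4.5 to hold in $\mathcal W(\Gamma)$ for every lift. The following example shows that it does not.

Let $g$ be uniformly distributed on a list of $l=\mathcal O(m^4)$ vectors in $\{\pm1\}^m$ whose coordinates are unbiased and 8-wise independent [3]. Consider the matrices with one block
$$X_g=\begin{pmatrix}a&g^Tz\\g^Tz&g^TYg\end{pmatrix}$$
for each $g$ in the list, where $Y$ is symmetric of order $m$. Put $\pi X=(a,\mathbf{Tr}\,Y,z)$, which is well defined because $\mathbf E\,gg^T=I$.

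If $X\succeq0$, averaging the inequalities $a\,g^TYg\ge(g^Tz)^2$ shows that $\pi X\in K$, and $\pi X=0$ forces $X=0$. Conversely, a point of $K$ with $a>0$ is obtained from $Y=zz^T/a+\det(x)I/(am)$, and one with $a=0$ from $Y=tI/m$. So this is a lift of width 2.

**Lemma 4.7** *Let $P\succeq0$ with $\mathbf{Tr}\,P\le\frac1{80}$, and put $f(g)=1-\mathbf{Tr}\,P+g^TPg$. There are weights $\omega(g)\in[\frac12,\frac32]$ such that $\mathbf E[\omega Q/f]=\mathbf EQ$ for every quadratic form $Q(g)$.*

**Proof:** Here $\|\cdot\|_i$ denotes the $L_i$ norm. Bonami's inequality [15, Chapter 9] states that $\|Q\|_4\le3\|Q\|_2$ for polynomials of degree two in independent signs. It involves only moments of degree at most eight, so it applies to $g$. Hölder's inequality then gives $\|Q\|_2\le9\|Q\|_1$.

We have $f\ge\frac12$ and $\|f-1\|_2\le\sqrt2/80$. Hence
$$J:=\mathbf E\frac{|f-1|\,|Q|}f\le\tfrac13\|Q\|_1,\qquad\|Q/f\|_1\ge\|Q\|_1-J\ge2J.$$
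The functional $Q/f\mapsto\mathbf E[(f-1)Q/f]$ therefore has norm at most $\frac12$ on a subspace of $L_1$. By the Hahn–Banach theorem it is represented by a function $\omega-1$ with $|\omega-1|\le\frac12$. □

**Theorem 4.8** *For the above lift of width 2 and order $\mathcal O(d^4)$, there is an absolute constant $\Gamma_0$ such that every SOCO problem satisfying the IPC has*
$$\ell(\mathcal W(\Gamma_0),\varepsilon)=\mathcal O\Big(\sqrt N\log\frac1\varepsilon\Big).$$

**Proof:** Put $\theta=1/(4\sqrt N)$ and $\mu_i=(1-\theta)^i$ for $i\ge0$. Let $(x_i,s_i)$ be the central pair of (SOCO) with $s_i^j=l\mu_i\nabla\log\det x_i^j$. Sum over the $2N$ roots $\lambda$ of the equations $\det(x^j_{i+1}-\lambda x^j_i)=0$. The identity $(x_{i+1}-x_i)^T(s_{i+1}-s_i)=0$ becomes
$$\sum_\lambda\Big(\sqrt\lambda-\sqrt{(1-\theta)/\lambda}\Big)^2=2N\big(1-\sqrt{1-\theta}\big)^2\le\tfrac18.$$
Thus all roots lie in $[\frac12,2]$, that is, $\frac12x_i^j\preceq_Kx_{i+1}^j\preceq_K2x_i^j$.

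Fix a cone. Write $x_i^j=a_i\,x(z_i,y_i)$ and $h_i=(z_{i+1}-z_i)/y_i$. Then $a_{i+1}/a_i\in[\frac12,2]$, and (1) gives $y_{i+1}/y_i\in[\frac12,2]$ and $\|h_i\|\le2$. Put
$$P_i=\frac1{960}\sum_{i'\ge0}2^{-|i-i'|}h_{i'}h_{i'}^T.$$
Its trace is at most $\frac1{80}$. Let $f_i$ and $\omega_i$ be given by Lemma 4.7, and define
$$F_i=\sqrt{a_i}\begin{pmatrix}1&0\\g^Tz_i&y_i\sqrt{f_i(g)}\end{pmatrix},\qquad X_{i,g}=F_iF_i^T,\qquad S_{i,g}=\mu_iF_i^{-T}\begin{pmatrix}1&0\\0&\omega_i(g)\end{pmatrix}F_i^{-1}.$$

Since $\|g\|^2=m$, the function $f_i$ is a quadratic form in $g$, and its mean is 1. So $X_i\in\mathcal L$ and $\pi X_i=x_i^j$. For $X'\in\mathcal L$ with parameters $(a',Y',z')$, put
$$Q(g)=g^TY'g-2(g^Tz_i)(g^Tz')+a'(g^Tz_i)^2.$$
Then
$$\sum_g\mathbf{Tr}(S_{i,g}X'_g)=\frac{l\mu_i}{a_i}\Big(a'+\frac{\mathbf E[\omega_iQ/f_i]}{y_i^2}\Big)=\frac{l\mu_i}{a_i}\Big(a'+\frac{\mathbf EQ}{y_i^2}\Big)=(s_i^j)^T\pi X'.$$
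Carrying out this construction in each cone gives a strictly feasible pair $(X_i,S_i)$. The eigenvalues of $X_iS_i$ lie in $[\frac12\mu_i,\frac32\mu_i]$.

Finally, $f_{i+1}/f_i\in[\frac12,2]$ and $(g^Th_i)^2\le960f_i$. Hence the matrix
$$F_i^{-1}F_{i+1}=\sqrt{\frac{a_{i+1}}{a_i}}\begin{pmatrix}1&0\\ g^Th_i/\sqrt{f_i}&(y_{i+1}/y_i)\sqrt{f_{i+1}/f_i}\end{pmatrix}$$
and its inverse are bounded by an absolute constant. On the segment between consecutive pairs, $X$ is therefore within a constant factor of $X_i$, and $S$ is within a constant factor of $\mu_iX_i^{-1}$. So the segment lies in $\mathcal W(\Gamma_0)$. Since $\bar\mu=\mu_i$ at the $i$-th pair, the theorem follows. □

For this lift, Theorem 4.5 forces $\Omega(\sqrt{Nd}\log\frac1\varepsilon)$ segments in $\mathcal W_c(\Gamma_0)$. Moving the auxiliary variables away from their center thus saves a factor of order $\sqrt d$. Theorem 4.8 asserts only that a short polygonal line exists. The construction looks ahead along the central path, and we do not claim that a standard IPM finds it.

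We end with the scope of these results. They concern iteration counts, and an iteration of the direct SOCO method remains much cheaper than one on our lifts. For fixed $q$, the exponent $\frac{q+5}{2q}$ in Theorem 3.4 is weaker than the exponent $\frac{q+1}{2q}$ in [17], and we do not know whether this is necessary. Our lower bounds use both sides of the eigenvalue condition, so they do not cover one-sided neighborhoods. It also remains open whether a lift of total order $o(d)$ can have a dimension-free bound in all of $\mathcal W(\Gamma)$.
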